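# Likelihood Queries for Gaussian Mixture Models of Any Shape, Without a Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

A coreset lets us estimate the negative log-likelihood of a mixture of $k$ Gaussians ($k$-GMM) without reading the data. For Gaussians of unrestricted shape, the known coresets need input from a small integer grid. Without the grid, two Gaussians in the plane can force a coreset to keep all $n$ points. We ask whether fast queries are lost together with the coreset.

They are not. For fixed $d$, $k$ and $\gamma>0$, every weighted set of $n$ points in $\mathbb R^d$ can be preprocessed in $O(n^{1+\gamma})$ time and space. The negative log-likelihood of any $k$-GMM with eigenvalues at least $1/(2\pi)$ can then be estimated within $1\pm\varepsilon$ in $O(\log^2 n+\varepsilon^{-2})$ expected time. No bound depends on the coordinates, the weights or the condition numbers. Points can be inserted and deleted, and the same bounds hold for projective clustering. With this much memory, standard range searching gives query time about $n^{1-1/d}$.

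The main tool is a family of subsets of total size $O(n^{1+\gamma})$. Given a constant number of ellipsoids, $O(1)$ of these subsets contain every point that is clearly outside all the ellipsoids, and a constant fraction of each subset is indeed outside.

# 1 Introduction

We first describe the question and its origin. Earlier results are reviewed in Section 1.2, and ours are listed in Section 1.3.

## 1.1 Background

**Likelihood queries.** A $k$-GMM $\theta=((\omega_i,\mu_i,\Sigma_i))_{i=1}^k$ assigns to a set $P\subseteq\mathbb R^d$ the negative log-likelihood
$$L(P,\theta)=-\sum_{p\in P}\ln\sum_{i=1}^k\omega_i\frac{\exp\left(-\frac12(p-\mu_i)^T\Sigma_i^{-1}(p-\mu_i)\right)}{\sqrt{\det(2\pi\Sigma_i)}}.$$
One goal of Feldman, Kfir and Wu [FKW19] is to treat $P$ as a database and score any proposed $\theta$ in sub-linear time. They evaluate $\theta$ on a *coreset*, which is a single weighted subset that approximates $L(P,\theta)$ for all $\theta$.

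**The grid.** Their coreset assumes $P\subseteq\{-M,\dots,M\}^d$, and its size is a power of $\log M$. This assumption is stronger than short machine words. Floating-point numbers of $O(\log n)$ bits already give sets that have no coreset; see Observation 2.2.

**The question.** A coreset saves both memory and query time, but the lower bound concerns only memory. Suppose that we keep the data, along with an index of near-linear size. *Can we then score Gaussians of any shape, on any input, in polylogarithmic time?*

## 1.2 Related Work

**Coresets for mixtures.** For eigenvalues in $[\lambda,1/\lambda]$, there are coresets of size polynomial in $d$, $k$, $1/\varepsilon$ and $1/\lambda$ [FFK11, LFKF18]. The dependence on $\lambda$ was replaced by a dependence on the grid in [FKW19].

**Projective clustering.** Here a query is a union of $k$ affine subspaces. Har-Peled [Har04] proved that small coresets do not exist in general. Edwards and Varadarajan [EV05] constructed them on a grid, for the maximum distance. Later constructions [VX12, TWZBF22] handle sums, and their sizes also grow with $\log M$.

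**Range searching.** For unweighted input, the points outside $O(1)$ ellipsoids can be represented exactly in $O(n^{1-1/d+\gamma})$ time using linear space [AMS13]. Polylogarithmic time is available through linearization, with space about $n^{d(d+3)/2}$ [CSW92]. Combined with Chapters 3 and 6 below, these are the best bounds that we know how to derive from earlier work for arbitrary inputs. Approximate range searching [AM00] is faster, but its slack is proportional to the diameter of the range, which is too coarse for a thin ellipsoid.

**Sampling that depends on the query.** Choosing the sampling distribution after seeing the query is known to help in kernel density estimation [CS17]. We follow the same principle. In that setting, however, the shape of the kernel is fixed in advance.

### Comparison to the most related result [FKW19]

Evaluating a model on the coreset of [FKW19] takes time $(\log M)^{g(d,k)}\varepsilon^{-2}\log^2n$, for an unspecified function $g$. Our time is $O(\log^2n+\varepsilon^{-2})$ for all real inputs, so the exponents depend on neither $d$ nor $k$. For the largest cost of a single point, their constant factor becomes $1+\eta$ for any fixed $\eta>0$. We also allow $\xi=0$ in their cost $\phi_\xi$. The price is near-linear memory, which on a small grid is far more than their coreset uses.

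## 1.3 Our Contribution

We give a deterministic data structure of size $O(n^{1+\gamma})$, with randomized queries, that supports the following. See Theorem 7.1 for the exact statement.

(i) A $(1\pm\varepsilon)$-approximation of the total cost of a model, in $O(\log^2n+\varepsilon^{-2})$ expected time. The accuracy $\varepsilon$ is chosen at query time.

(ii) A point whose cost is within a factor $1+\eta$ of the maximum, in $O(\log^2n)$ expected time.

(iii) A list of the points whose cost exceeds a threshold. The time is $O(\log n)$ plus the number of points that exceed a slightly lower threshold.

(iv) Insertions and deletions in $O(n^\gamma)$ amortized time.

## 1.4 Novel Technique: One-Sided Filters

It seems hopeless to determine quickly which points lie *inside* a thin ellipsoid, even with constant slack. For width zero this is Hopcroft's point-line incidence problem, where partitioning algorithms need $\Omega(n^{4/3})$ time for $n$ queries [Eri96]. The cost, however, is dominated by the points *outside* all the ellipsoids. For sampling, it suffices to find a superset in which these points have constant density. We call a structure that finds such supersets a *filter*.

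Our starting point is the recursion of [EV05]. Sort the points by distance from a subspace, find the farthest one that the last ellipsoid covers, and add it to the subspace. On a grid there are few distance scales, and hence few candidates for this point. Without a grid there are $n$ candidates.

We take the candidates from a net of size about $n^\alpha$, which lets some covered points go unnoticed. We then apply a complete filter for the *other* ellipsoids. In a large set that it returns, the unnoticed points are harmless. On a small set we recurse, keeping the subspace.

There are thus two kinds of steps. Growing the subspace multiplies the space by $n^{O(\alpha)}$, but happens at most $d+1$ times. Passing to a small set happens up to $1/\alpha$ times, but can be made to cost only $n^{O(\alpha^2)}$ each time. Fan-outs that are small powers of $n$ go back to [BM80].

## 1.5 Road Map

**From $k$-GMM to quadratic forms.** Chapter 3 replaces the cost of a point by a minimum of $O(1)$ quadratic forms.

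**From quadratic forms to filters.** Chapter 4 constructs filters, and Chapter 5 adds insertions.

**From filters to sums.** Chapter 6 calls a filter at $O(\log n)$ thresholds and samples from the answers. Chapter 7 combines these steps.

# 2 Problem Statement

**Notation.** We write $[n]=\{1,\dots,n\}$, and sets of points may contain repetitions. A *weighted set* is a pair $(P,w)$ with $w:P\to(0,\infty)$. A *distribution vector* has non-negative entries that sum to $1$. A *form* is a positive semi-definite quadratic form $q$, so that $\sqrt q$ is a seminorm.

We work in the real RAM, with unit cost for $\exp$, $\ln$ and drawing a uniform random number. The integers $d,k\ge1$ and the reals $\gamma,\eta\in(0,1)$ and $\rho>0$ are constants, on which $O(\cdot)$ may depend. In running times, $\log n$ stands for $\log(n+2)$.

**Definition 2.1 (model).** A *soft model* $y$ consists of a distribution vector $\omega\in[0,1]^k$ and polynomials $g_1,\dots,g_k$ of degree at most two that are non-negative on $\mathbb R^d$. Its cost is
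$$\mathrm{cost}(p,y)=-\ln\sum_{i=1}^k\omega_ie^{-g_i(p)}.$$
A *hard model* $y$ is a union of $k$ affine subspaces of any dimensions, and $\mathrm{cost}(p,y)=\mathrm{dist}(p,y)^\rho$. In both cases we put
$$c_y(p)=w(p)\,\mathrm{cost}(p,y),\qquad c_y(P)=\sum_{p\in P}c_y(p).$$

The three mixture costs of [FKW19] are soft models. Let $h_i(p)=\frac12(p-\mu_i)^T\Sigma_i^{-1}(p-\mu_i)$.

- The cost $L$ has $g_i=h_i+\frac12\ln\det(2\pi\Sigma_i)$. This is non-negative when all eigenvalues are at least $1/(2\pi)$.
- The cost $\phi_\xi$, for any $\theta$ and $\xi\ge0$, has $g_i=h_i+\xi$ and weights proportional to $\omega_i/\sqrt{\det\Sigma_i}$.
- A mixture of subspaces $S_1,\dots,S_k$ ($k$-SMM) has $g_i=W\,\mathrm{dist}^2(\cdot,S_i)$.

The difference between $L$ and $\phi_0$ at a point depends only on $\theta$. Hence, with no restriction on the eigenvalues, approximating $\phi_0$ gives $L$ up to an additive error of $\varepsilon\phi_0$.

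The next observation adapts the example of [Har04]. It shows why we do not try to compress the input.

**Observation 2.2.** Let $k=d=2$ and $n\ge10$, and let $B\in[n^2,2n^2]$ be a power of two. Put $p_i=(B^i,B^{n+1-i})$ for $i\in[n]$. Every $(1/2)$-coreset of these points for $L$, of total weight $n$, contains all of them. A summary that determines $L(P,\cdot)$ within $1\pm1/2$ for arbitrary $P\subseteq\{p_1,\dots,p_n\}$ needs $\Omega(n)$ bits.

*Proof.* Let $\theta_i$ have equal weights, zero means, and covariances $\mathrm{diag}(B^{2(i-1)},B^{2n})$ and $\mathrm{diag}(B^{2n},B^{2(n-i)})$. Both $h_1(p_i)$ and $h_2(p_i)$ are at least $B^2/2$, so $L(\{p_i\},\theta_i)\ge n^4/2$. We have $h_1(p_j)\le1$ for $j<i$, and $h_2(p_j)\le1$ for $j>i$. Thus, for $j\ne i$,
$$0\le L(\{p_j\},\theta_i)\le1+\ln(4\pi)+2n\ln B\le5n\ln n.$$
Since $n^4/2>3\cdot5n^2\ln n$, a coreset cannot omit $p_i$. For the same reason, the approximate value at $\theta_i$ reveals whether $p_i\in P$. ∎

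# 3 From $k$-GMM to Quadratic Forms

A soft cost is a minimum of infinitely many affine functions of $(g_1,\dots,g_k)$, by the variational formula that underlies the EM algorithm [NH98]. We show that constantly many of them give a multiplicative approximation, even where the cost is close to zero.

**Lemma 3.1.** There is $\ell=\ell(k,\eta)$ with the following property. Given a distribution vector $\omega$, let $f(g)=-\ln\sum_i\omega_ie^{-g_i}$. One can compute in $O(1)$ time affine functions $A_1,\dots,A_\ell$, with non-negative coefficients and constant terms, such that
$$f(g)\le\min_jA_j(g)\le(1+\eta)f(g)\qquad\text{for every }g\in[0,\infty)^k.$$

*Proof.* We prove the bound $1+2\eta$, which suffices after halving $\eta$. Discard the indices with $\omega_i=0$. For a distribution vector $\pi$ let
$$A_\pi(g)=\sum_i\pi_ig_i+\sum_i\pi_i\ln\frac{\pi_i}{\omega_i}.$$
By Jensen's inequality, the constant term is non-negative and $f\le A_\pi$.

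Put $B=(\ln k)/\eta$ and $R=B+\ln(8/\eta)$. We use one function for every non-empty set $J$ of indices and every $b\in(\eta\mathbb Z\cap[0,R])^J$. It is given by $\pi_i=\omega_ie^{-b_i}/Y$ for $i\in J$ and $\pi_i=0$ otherwise, where $Y=\sum_{i\in J}\omega_ie^{-b_i}$. Thus
$$A_\pi(g)=\sum_{i\in J}\pi_i(g_i-b_i)-\ln Y.\tag{1}$$
Fix $g$ and write $f=f(g)$.

**Case (i): $f\ge B$.** Take $J=\{i\}$, where $i$ maximizes $\omega_ie^{-g_i}$. Then $A_\pi(g)=g_i-\ln\omega_i\le f+\ln k\le(1+\eta)f$.

**Case (ii): $f<B$.** Take $J=\{i\mid g_i\le R\}$, which is non-empty since $\min_ig_i\le f$. Let $b_i$ be $g_i$ rounded down to a multiple of $\eta$. Then $x_i=g_i-b_i$ lies in $[0,\min\{\eta,g_i\}]$. With $X=\sum_{i\notin J}\omega_ie^{-g_i}$ we have $e^{-f}=Y\sum_{i\in J}\pi_ie^{-x_i}+X$. Hence
$$A_\pi(g)-f=\sum_{i\in J}\pi_ix_i+\ln\Big(\sum_{i\in J}\pi_ie^{-x_i}+\frac XY\Big)\le\frac12\sum_{i\in J}\pi_ix_i^2+\frac XY,\tag{2}$$
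where the equality is by (1), and the inequality uses $\ln t\le t-1$ and $e^{-x}\le1-x+x^2/2$.

The first term on the right of (2) is at most $\frac\eta2\sum_i\pi_ig_i\le\frac\eta2A_\pi(g)$. For the second term, note that
$$\sum_i\omega_i(1-e^{-g_i})=1-e^{-f}\le f.$$
So $\sum_{i\notin J}\omega_i\le2f$, and $X\le2fe^{-R}$. Also $Y\ge e^{-f}-X\ge e^{-B}-e^{-R}\ge e^{-B}/2$. Therefore $X/Y\le4fe^{B-R}=\eta f/2$. Substituting in (2) gives
$$A_\pi(g)\le\frac{1+\eta/2}{1-\eta/2}f\le(1+2\eta)f.\qquad∎$$

**Corollary 3.2.** Let $z_p=\sqrt{w(p)}\,(p,1)\in\mathbb R^{d+1}$. Given a soft model $y$, one can compute in $O(1)$ time forms $q_1,\dots,q_\ell$ such that
$$c_y(p)\le\min_jq_j(z_p)\le(1+\eta)c_y(p)\qquad\text{for every }p\in P.$$

*Proof.* The polynomial $A_j(g_1(p),\dots,g_k(p))$ is non-negative and has degree at most two. Its degree-two homogenization $q_j$ is therefore a form, and $q_j(z_p)=w(p)A_j(g_1(p),\dots,g_k(p))$. ∎

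# 4 From Quadratic Forms to Filters

This chapter contains our main technical result. Let $Z$ be a set of $n$ vectors in $\mathbb R^D$, and let $D$ and $\ell$ be constants. A *query* consists of forms $q_1,\dots,q_\ell$ and a threshold $\tau\ge0$. A vector $z$ is *far* if $q_i(z)>\tau$ for every $i$. It is *near* if $q_i(z)\le(1+\eta)\tau$ for some $i$. A vector may be both.

**Definition 4.1 (filter).** An *$\ell$-filter* for $Z$ with slack $\eta$ is a data structure that keeps subsets of $Z$, called *stored sets*, in arrays. Given a query, it returns pointers to $O(1)$ pairwise disjoint stored sets such that:

(F1) Every vector of $Z$ that is in none of the returned sets is near.

(F2) Every returned set $T$ contains at least $2^{-\ell}|T|$ far vectors.

When vectors are deleted, these conditions refer to the remaining vectors.

## 4.1 Tools

We use two standard results, for a constant dimension $e$.

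**Theorem 4.2 (nets [HW87, Mat95]).** Given $m$ points in $\mathbb R^e$ and $r\ge2$, one can compute deterministically, in $m\,r^{O(1)}$ time, a subset of size $O(r\log r)$ with the following property. It meets every intersection of two closed halfspaces that contains more than $m/r$ of the points.

**Theorem 4.3 (point location [DL76, Mei93]).** A set of $m$ hyperplanes in $\mathbb R^e$ can be preprocessed in $m^{O(1)}$ time so that the face of their arrangement that contains a given point is found in $O(\log m)$ time.

**Corollary 4.4.** Given $z_1,\dots,z_m\in\mathbb R^D$ and $r\ge2$, one can compute in $m\,r^{O(1)}$ time a set $N\subseteq[m]$ of size $O(r\log r)$ and a search structure. Given a form $q$ and $\tau\ge0$, the structure returns in $O(\log r)$ time an index $a\in N\cup\{m+1\}$ such that:

(i) if $a\le m$, then $q(z_a)\le\tau$;

(ii) at most $m/r$ indices $i<a$ satisfy $q(z_i)\le\tau$.

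The exponent of $r$ depends only on $D$.

*Proof.* Write $q(z)=\langle Q,zz^T\rangle$, and obtain $N$ by applying Theorem 4.2 to the points $(i,z_iz_i^T)$. Let $a$ be the first index in $N$ with $q(z_a)\le\tau$, or $m+1$ if there is none. The range $\{i\le a-1,\ q(z_i)\le\tau\}$ misses $N$, which gives (ii).

The index $a$ is determined by the position of $(Q,\tau)$ relative to the hyperplanes $\langle Q,z_iz_i^T\rangle=\tau$, for $i\in N$. We store $a$ with each face of their arrangement and apply Theorem 4.3. ∎

**Observation 4.5.** For integers $m\ge1$ and $s\ge2$, there is a family $\mathcal I(m,s)$ of intervals of $[m]$, of total length at most $ms(1+\log_sm)$, such that every prefix of $[m]$ is a disjoint union of at most $1+\log_sm$ of them.

*Proof.* Take the intervals $(us^{h+1},\,us^{h+1}+vs^h]$ that are contained in $[m]$, over integers $h,u\ge0$ and $1\le v<s$. For each $h$, an index lies in fewer than $s$ of them. A prefix is decomposed by writing its length in base $s$. ∎

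The last tool is a linear version of the box lemma of [EV05]. For a sequence $V=(v_1,\dots,v_j)$, let $F_i=\mathrm{span}(v_1,\dots,v_i)$ and $F_0=\{0\}$. We say that $V$ *dominates* a set $S$ if $V$ is linearly independent and, for every $i\in[j]$,
$$\mathrm{dist}(z,F_{i-1})\le\mathrm{dist}(v_i,F_{i-1})\qquad\text{for every }z\in S\cup\{v_{i+1},\dots,v_j\}.$$

**Lemma 4.6.** Suppose that $V$ dominates $S$, and let $\lambda=\eta/5$. Then $S\cap\mathrm{span}(V)$ can be partitioned in linear time into $O(1)$ *cells*, each with a *center* $o$, such that the following holds. If a form $q$ satisfies $q(v)\le\tau$ for every $v\in V$, then $\sqrt{q(z-o)}\le\lambda\sqrt\tau$ for every $z$ in the cell of $o$.

*Proof.* Let $z=\sum_ia_iv_i\in S$. Let $u_1,\dots,u_j$ be the Gram–Schmidt orthonormal basis of $V$, and put $t_i=\mathrm{dist}(v_i,F_{i-1})>0$. The inner product $\langle v_h,u_i\rangle$ equals $0$ for $h<i$ and $t_i$ for $h=i$. By domination, $|\langle v_h,u_i\rangle|\le t_i$ for $h>i$, and $|\langle z,u_i\rangle|\le t_i$. Hence
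$$|a_i|\le1+\sum_{h>i}|a_h|,$$
and downward induction gives $|a_i|\le2^{j-i}$.

Round each $a_i$ down to a multiple $a_i'$ of $\lambda/D$, and assign $z$ to the center $o=\sum_ia_i'v_i$. There are $O(1)$ possible centers. The triangle inequality for $\sqrt q$ gives the required bound. ∎

## 4.2 The construction

A $0$-filter stores $Z$ and always returns it. For $\ell\ge1$, an $\ell$-filter is a tree whose nodes hold $(\ell-1)$-filters. Let $n\ge2$ bound the initial size of $Z$. Let $\alpha\in(0,1)$ be a constant that will be chosen in the proof, and put
$$\beta=\alpha^2,\qquad r=2^\ell n^\alpha,\qquad s=\lceil n^\beta\rceil.$$
These values are shared by all nodes of the tree. Each inner $(\ell-1)$-filter is built with slack $\eta$ and with $\beta$ in place of $\gamma$, and it chooses its own parameters. The root is $\text{Node}(Z,\emptyset)$.

> **Algorithm 1: Node$(S,V)$**
>
> **Input:** A non-empty set $S$ and a sequence $V$ that dominates it.
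>
> **Output:** A node of the tree.
>
> 1. Partition $S\cap\mathrm{span}(V)$ into cells by Lemma 4.6. Build an $(\ell-1)$-filter for each cell.
> 2. Let $z_1,\dots,z_m$ be the other vectors of $S$, in non-increasing order of distance from $\mathrm{span}(V)$. If $m=0$, stop.
> 3. Compute $N$ and the search structure of Corollary 4.4.
> 4. For every $a\in N$, build the *suffix child* $\text{Node}(\{z_a,\dots,z_m\},(V,z_a))$.
> 5. For every $I\in\mathcal I(m,s)$, build an $(\ell-1)$-filter for $\{z_i\mid i\in I\}$. Record the decomposition of each prefix.
> 6. Call a stored set $T$ of a filter from Line 5 *small* if $0<|T|<m/n^\alpha$. At the first moment when $T$ is small, now or after later deletions, build its *small child* $\text{Node}(T,V)$.

The inputs of the children are valid. In Line 4 this follows from the order in Line 2 and from $z_a\in S\setminus\mathrm{span}(V)$. In Line 6 it follows from $T\subseteq S$.

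**Deletions.** Every vector keeps a list of its positions in the stored sets. To delete it, we remove it from each of these arrays by a swap with the last entry. We then build the children that Line 6 requires. This includes children for stored sets that inner filters have just created.

A stored set lies inside one node on each of the $\ell$ levels of nesting, so the checks take $O(1)$ time per created set or removed entry. Nothing else changes. In particular, $m$, $N$, $V$ and the centers keep their values, even if they refer to deleted vectors.

> **Algorithm 2: Search$(\nu,q_1,\dots,q_\ell,\tau)$**
>
> **Input:** A node $\nu=\text{Node}(S,V)$ and a query with $q_\ell(v)\le\tau$ for every $v\in V$.
>
> **Output:** Stored sets that satisfy (F1) and (F2) for the remaining vectors of $S$.
>
> 1. For each cell whose center satisfies $\sqrt{q_\ell(o)}>(1+\lambda)\sqrt\tau$, query its filter with $(q_1,\dots,q_{\ell-1},\tau)$ and output the returned sets. If $m=0$, stop.
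> 2. Find the index $a$ of Corollary 4.4 for $(q_\ell,\tau)$.
> 3. If $a\le m$, call Search on the suffix child of $a$.
> 4. For each interval in the decomposition of $[a-1]$, query its filter with $(q_1,\dots,q_{\ell-1},\tau)$.
> 5. For each non-empty set $T$ returned in Line 4, call Search on its small child if $T$ is small. Otherwise output $T$.

**Theorem 4.7.** For all constants $D$, $\ell$, $\gamma$ and $\eta$, every set of $n$ vectors in $\mathbb R^D$ has a deterministic $\ell$-filter with query time $O(\log n)$. Its construction and any sequence of deletions take $O(n^{1+\gamma})$ time and space in total.

*Proof.* We use induction on $\ell$, for all $\gamma$ simultaneously. The case $\ell=0$ holds because every vector is then far. Let $\ell\ge1$.

**Depth.** Passing to a suffix child adds an independent vector to $V$, and $V$ never shrinks. So a path from the root contains at most $D$ suffix children. Sizes do not increase along a path, and passing to a small child divides the size by more than $n^\alpha$. Since nodes are non-empty when created, a path contains at most $1/\alpha$ small children.

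**Correctness.** The input condition of Algorithm 2 is vacuous at the root. It passes to the suffix child by Corollary 4.4(i), and to a small child because $V$ is unchanged. We prove the output condition by induction on the height of the node. The set $S$ is the disjoint union of the cells, the suffix $\{z_a,\dots,z_m\}$, and the intervals of Line 4. We treat these in turn.

*Cells.* If a cell is skipped in Line 1, then by Lemma 4.6 each of its vectors has
$$q_\ell(z)\le(1+2\lambda)^2\tau\le(1+\eta)\tau,$$
so it is near. Otherwise each of its vectors has $q_\ell(z)>\tau$, and both conditions follow from those of the inner filter.

*The suffix.* This part is handled by the suffix child.

*Intervals.* A vector that the inner filter omits is near, because of one of the first $\ell-1$ forms. A small set $T$ is handled by its child, whose remaining vectors are exactly those of $T$.

Now let $T$ be output in Line 5, so that $|T|\ge m/n^\alpha$. At least $2^{-(\ell-1)}|T|$ of its vectors exceed $\tau$ in each of the first $\ell-1$ forms. By Corollary 4.4(ii), which deletions cannot violate, the number of its vectors with $q_\ell(z)\le\tau$ is at most
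$$\frac mr=2^{-\ell}\frac m{n^\alpha}\le2^{-\ell}|T|.$$
This leaves at least $2^{-\ell}|T|$ far vectors.

The output sets are disjoint, since the three kinds of parts are disjoint and each inner filter returns disjoint sets.

**Query time.** A prefix consists of at most $1+1/\beta$ intervals. A call to Search therefore makes $O(1)$ inner queries and $O(1)$ recursive calls. The depth is $O(1)$, so $O(1)$ nodes are visited and $O(1)$ sets are output. Each visit takes $O(\log n)$ time.

**Total time.** Let the *size* $\sigma$ of a node be $|S|$ at its creation. Sorting, Line 3, and preparing the inputs of Line 4 take $O(\sigma n^{C\alpha})$ time, where $C\ge2$ depends only on $D$.

The inner filters of the node are built on sets of total size $O(\sigma n^\beta)$. By the induction on $\ell$, they take $O(\sigma n^{2\beta})$ time over their whole lifetime. This also bounds the total initial size of all the stored sets that they ever create. Each such set gets at most one small child from this node. Hence:

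- the small children of the node have total size $O(\sigma n^{2\beta})$;
- its suffix children have total size at most $\sigma|N|=O(\sigma n^{2\alpha})$.

Classify the nodes by the sequence of child types on their path from the root. By the depth bound there are $O(1)$ classes, and the nodes of one class have total size
$$O\big(n\cdot(n^{2\alpha})^D\cdot(n^{2\beta})^{1/\alpha}\big)=O\big(n^{1+(2D+2)\alpha}\big).$$
The work per unit of size is $O(n^{C\alpha})$, because $2\beta\le C\alpha$. Choosing $\alpha=\gamma/(2D+2+C)$ gives total time $O(n^{1+\gamma})$, which also bounds the space. ∎

# 5 Filters for Dynamic Data

Filters for disjoint sets combine into a filter for their union. Insertions can therefore be added by a variant of the method of [BS80] with a constant number of levels.

**Corollary 5.1.** An $\ell$-filter can be maintained under insertions and deletions with $O(n^{1+\gamma})$ space, $O(n^\gamma)$ amortized update time and $O(\log n)$ query time, where $n$ is the current number of vectors.

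*Proof.* We work in phases. A phase that starts with $n_0$ vectors lasts for $\lfloor n_0/2\rfloor+1$ updates. Put $K=2n_0+2$ and $h=\lceil1/\gamma\rceil$. We keep $h$ buckets, where bucket $i$ has capacity $K^{i/h}$ and its own filter from Theorem 4.7. A phase starts by rebuilding everything into bucket $h$, which costs $O(K^\gamma)$ per update of the phase.

A query is sent to all the buckets, and a deletion is sent to the bucket of the vector. To insert a vector, find the least $i$ such that this vector and the contents of buckets $1,\dots,i$ together fit in bucket $i$. Move them there and build a new filter.

The lifetime cost of the new filter, including its future deletions, is $O(K^{i/h+\gamma})$. By the minimality of $i$, at least $K^{(i-1)/h}$ vectors enter bucket $i$. We charge $O(K^{2\gamma})$ to each of them. Only vectors inserted during the phase are charged, each at most $h$ times. Halving $\gamma$ completes the proof. ∎

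# 6 From Filters to Sums

In this chapter $c:P\to[0,\infty)$ is any function that can be evaluated in $O(1)$ time, and $P$ is kept in an array.

**Definition 6.1 (threshold oracle).** Let $\Gamma\in(1,2]$ and $\kappa\in(0,1]$ be constants. A *$(\Gamma,\kappa)$-oracle* for $c$ receives $\tau\ge0$. In $O(\log n)$ time it returns $O(1)$ disjoint arrays whose union $U(\tau)\subseteq P$ satisfies:

(U1) $U(\tau)$ contains every $p$ with $c(p)>\Gamma\tau$.

(U2) At least $\kappa|U(\tau)|$ points of $U(\tau)$ have $c(p)>\tau$.

## 6.1 Maximum

The costs have unbounded range, so a binary search over their values would be too slow. We use random pivots, as in quickselect.

**Lemma 6.2.** Given a $(\Gamma,\kappa)$-oracle, one can find $p^*\in P$ with $\max_pc(p)\le\Gamma^2c(p^*)$ in $O(\log^2n)$ expected time.

*Proof.* Start with $\tau=0$ and an arbitrary $p^*$. While $U(\tau)$ is non-empty, do the following. Sample uniformly from $U(\tau)$ until a point of cost larger than $\tau$ appears, let $p^*$ be this point, and set $\tau:=\Gamma c(p^*)$. When $U(\tau)$ is empty, (U1) gives $\max_pc(p)\le\Gamma\tau\le\Gamma^2c(p^*)$.

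By (U2), a round uses at most $1/\kappa$ samples in expectation. The new point $p^*$ is uniform in $E=\{p\in U(\tau)\mid c(p)>\tau\}$. Let $E'$ be the corresponding set in the next round. Every $p\in E'$ has $c(p)>\Gamma c(p^*)>\Gamma\tau$. So it belongs to $E$ by (U1), and its cost exceeds that of $p^*$. Hence the expected size of $E'$ is at most $|E|/2$. The probability of more than $i$ rounds is thus at most $n2^{-i}$, and the expected number of rounds is $O(\log n)$. ∎

## 6.2 Sum

**Lemma 6.3.** Given a $(\Gamma,\kappa)$-oracle and $\varepsilon,\delta\in(0,1/2)$, one can compute a number that lies in $(1\pm\varepsilon)c(P)$ with probability at least $1-\delta$. The expected time is $O(\log^2n+\varepsilon^{-2}\log(1/\delta))$.

*Proof.* Let $c^*=c(p^*)$ be given by Lemma 6.2, so that all costs are at most $4c^*$. If $c^*=0$, return $0$. Otherwise let $J=\lceil\log_2n\rceil$, and let $\tau_j=2^{-j}c^*$ for $0\le j\le J$.

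A point has *level* $j<J$ if $2\tau_j<c(p)\le4\tau_j$, and level $J$ if $c(p)\le4\tau_J$. Every point has exactly one level. Put $U_j=U(\tau_j)$ for $j<J$, and $U_J=P$. By (U1), the set $U_j$ contains all the points of level $j$. By (U2),
$$A:=\sum_{j=0}^J\tau_j|U_j|\le c^*+\frac1\kappa\sum_{p\in P}\ \sum_{j:\,\tau_j<c(p)}\tau_j\le\Big(1+\frac2\kappa\Big)c(P).\tag{3}$$

Sample a pair $(j,p)$ with $p\in U_j$, giving each such pair probability $\tau_j/A$. Let $X=A\,c(p)/\tau_j$ if $p$ has level $j$, and $X=0$ otherwise. Then $\mathbb E[X]=c(P)$, and by (3),
$$0\le X\le4A\le\frac{12}\kappa c(P).$$
By Hoeffding's inequality, the average of $O(\varepsilon^{-2}\log(1/\delta))$ independent copies of $X$ has the required accuracy.

The sets $U_j$ are obtained in $O(\log^2n)$ time, as $O(\log n)$ arrays. After building an alias table [Vos91] over these arrays, each copy of $X$ takes $O(1)$ time. ∎

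# 7 Wrapping All Together

**Theorem 7.1.** Fix integers $d,k\ge1$ and reals $\rho>0$ and $\gamma,\eta\in(0,1)$. For every weighted set $(P,w)$ of $n$ points in $\mathbb R^d$ there is a deterministic data structure such that (i)–(v) hold. Here $y$ is any soft or hard model, given at query time.

(i) *(Memory)* The structure uses $O(n^{1+\gamma})$ space and is built in $O(n^{1+\gamma})$ time.

(ii) *(Update time)* A weighted point can be inserted or deleted in $O(n^\gamma)$ amortized time.

(iii) *(Sum)* Given $\varepsilon,\delta\in(0,1/2)$, a query returns a number that lies in $(1\pm\varepsilon)c_y(P)$ with probability at least $1-\delta$. Its expected time is $O(\log^2n+\varepsilon^{-2}\log(1/\delta))$.

(iv) *(Maximum)* A point $p^*$ with $\max_pc_y(p)\le(1+\eta)c_y(p^*)$ is found in $O(\log^2n)$ expected time.

(v) *(Reporting)* Given $\tau\ge0$, the points with $c_y(p)>\tau$ are listed in $O(\log n+t)$ time, where $t$ is the number of points with $c_y(p)>\tau/(1+\eta)$.

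In particular, this applies to $L$ for every $k$-GMM with eigenvalues at least $1/(2\pi)$, and to $\phi_\xi$ for every $k$-GMM and every $\xi\ge0$.

*Proof.* Let $\Gamma=\sqrt{1+\eta}$, and choose a constant $\eta'>0$ with $(1+\eta')^{\max\{2,\rho/2\}}\le\Gamma$. We maintain two filters in $\mathbb R^{d+1}$ with slack $\eta'$, using Corollary 5.1. This gives (i) and (ii).

**Soft models.** The first filter has $\ell=\ell(k,\eta')$ and holds the vectors $z_p$ of Corollary 3.2. Given $y$ and $\tau$, query it with the forms of that corollary, for accuracy $\eta'$, and with threshold $(1+\eta')\tau$. If $z_p$ is near, then $c_y(p)\le(1+\eta')^2\tau\le\Gamma\tau$. If $z_p$ is far, then $c_y(p)>\tau$. So (F1) and (F2) give a $(\Gamma,2^{-\ell})$-oracle for $c_y$.

**Hard models.** The second filter has $\ell=k$ and holds the vectors $z_p'=w(p)^{1/\rho}(p,1)$. Let $q_i$ be the homogenization of the squared distance to the $i$th subspace. Then
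$$c_y(p)=\big(\min_iq_i(z_p')\big)^{\rho/2}.$$
Querying with threshold $\tau^{2/\rho}$ gives a $(\Gamma,2^{-k})$-oracle for $c_y$.

In both cases, (iii) follows from Lemma 6.3 and (iv) from Lemma 6.2. For (v), scan $U(\tau/\Gamma)$. It contains all the required points by (U1), and its size is $O(t)$ by (U2). ∎

Since the structure is deterministic and each query uses fresh randomness, the guarantees also hold for models that are chosen after seeing earlier answers.

# 8 Conclusion and Open Problems

For Gaussians of any shape, some restriction on the input is needed to compress the data, but none is needed to answer likelihood queries quickly. The same holds for projective clustering. In both problems it suffices to find a set in which the expensive points have constant density, and this avoids the incidence problems that slow down exact range searching.

**Limitations.** The hidden constants grow very rapidly with $d$, $k$, $1/\gamma$ and $1/\eta$, mainly because each level of the induction squares the space exponent. We have not implemented the structure, and we make no claim about its practical speed.

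**Further improvements and open problems.** It is open whether $n\log^{O(1)}n$ space suffices for polylogarithmic query time. It is also open whether the $O(\log n)$ oracle calls can share their work, which would give query time $O(\log n+\varepsilon^{-2})$. Finally, we do not know how far the dependence on $k$ can be reduced.
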